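# A Factor-3 Barrier for Risk-Bounded Stochastic Network Design

Claude

*Autonomous unpublished manuscript*

We study the two-stage stochastic *Steiner tree* problem with finitely many scenarios, where the first-stage solution is a tree containing the root and there are *budgets* for the first stage and for each scenario. Gupta, Ravi, and Sinha showed how to meet all budgets within a factor of 20. We prove that achieving any constant factor below 3 is NP-hard. More generally, if the scenario budgets may be exceeded by a factor $\beta\in(2,3)$, then every constant first-stage factor below $\beta/(\beta-2)$ is NP-hard. The hard instances have bounded treewidth, with a bound that depends on the factors. Conversely, we attain this trade-off, and the factor 3, whenever an exact Steiner tree subroutine is available, and in particular on graphs of any fixed treewidth. On general graphs we obtain the factor 3.768 in polynomial time. The lower bounds also hold for risk-bounded single-cable network design.

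*Key words:* stochastic optimization; hardness of approximation; Steiner tree; downside risk; round-or-cut

---

## 1. Introduction.

A planner who builds part of a network before demand is known usually cares about more than the average bill. A plan with low expected cost may still be unacceptable if one plausible future calls for an expansion that cannot be financed. It is therefore natural to cap both the initial expenditure and the expenditure in each future scenario.

Gupta, Ravi, and Sinha [15] studied such caps under the name *risk-bounded network design*. For the Steiner tree problem, their algorithm either certifies that the budgets cannot be met or exceeds each by a factor of at most 20. With routing costs, the factor is 72.435. They also showed that a planner can protect the second stage by spending more in the first: in the problem with routing costs, any second-stage factor above 40 is available at a bounded first-stage factor.

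We ask how far these guarantees can be improved. There are two possible obstacles. One is the difficulty of computing a Steiner tree on a given set of terminals. The other is the difficulty of deciding which terminals to serve in advance. We show that the second obstacle, on its own, costs a factor of exactly 3.

**1.1. Approximation algorithms.** Deciding whether the budgets can be met exactly is NP-hard, so we measure an algorithm by how much it overspends. An *$(\alpha,\beta)$-algorithm* runs in polynomial time and does one of two things. It correctly reports that the budgets cannot be met, or it returns a solution within a factor $\alpha$ of the first-stage budget and within a factor $\beta$ of every scenario budget. In this language, Theorem 5.1 of [15] gives a $(20,20)$-algorithm.

## 2. Overview.

**2.1. Problem definitions.** Let $G=(V,E)$ be a connected undirected graph with root $r$ and positive rational edge costs $c$. (Edges of cost zero can be contracted.) Let $d$ be the shortest-path metric. The distance between two sets is the least distance between their members. A *rooted tree* is a subtree of $G$ containing $r$, and we identify it with its vertex set when convenient.

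Scenario $k\in\{1,\dots,m\}$ has a terminal set $S_k$, a probability $p_k$, and an inflation factor $\sigma_k>0$. A solution consists of a rooted tree $T$ and, for each $k$, an edge set $E_k$ connecting every vertex of $S_k$ to $T$. Given budgets $B_0,\dots,B_m$, some of which may be infinite, the solution is *$(\alpha,\beta)$-feasible* if

$$c(T)\le \alpha B_0,\qquad \sigma_k\,c(E_k)\le\beta B_k\quad\forall k. \tag{1}$$

The instance is *feasible* if it has a $(1,1)$-feasible solution. This is the budgeted stochastic Steiner tree problem of [15, §5.1], including its requirement of a connected first stage. Passing to the metric completion of $G$ does not affect which factors are attainable.

For vertex sets $S$ and $W\neq\varnothing$, let $\mathrm{st}(S\mid W)$ be the least cost of an edge set connecting every vertex of $S$ to $W$. Let $\mathrm{mst}(S\mid W)$ be the cost of a minimum spanning tree on $S$ and one extra node, where $t,t'\in S$ are joined at length $d(t,t')$ and $t$ is joined to the extra node at length $d(t,W)$. Neither quantity increases when $W$ grows.

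**2.2. Overview of results and algorithms.** Our main result is the following lower bound (Theorem 3.2). Unless P = NP, there is no $(\alpha,\beta)$-algorithm for constants with

$$\beta<3\quad\text{and}\quad \alpha(\beta-2)<\beta .$$

This excludes every common factor $\alpha=\beta<3$. In §3 we first build a graph on which a *random* first-stage tree is much better than any fixed one. We then take many copies of this graph and spread each scenario over several copies. A balanced coloring of the copies imitates the random choice, and such colorings are hard to find.

In §4 we show that the bound is exact once Steiner trees can be computed. The algorithm works with a linear program that has variables for clusters of terminals. A greedy procedure either rounds the current point or finds a valid inequality that it violates. The main step is Lemma 4.3, which handles recourse networks shared by several clusters.

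Section 5 derives the following guarantees for the budgeted Steiner tree problem.

| Setting | Common factor | First-stage factor at second-stage factor $\beta$ |
|---|---|---|
| NP-hard, already at some fixed treewidth | below $3$ | below $\beta/(\beta-2)$, for $2<\beta<3$ |
| Attained at every fixed treewidth, or with an exact Steiner tree oracle | $3$ | $\beta/(\beta-2)$, for $2<\beta\le3$ |
| Attained on all graphs | $3.768$ | $1.768\,\beta/(\beta-2)$, for $2<\beta\le3.768$ |

The gap between 3 and 3.768 on general graphs remains open. For the problem with routing costs we prove only the lower bound.

**2.3. Related work.** The rounding of [15] was used by Dhamdhere et al. [11] for demand-robust Steiner trees. Byrka and Srinivasan [7] distinguish, for facility location, between per-scenario guarantees that hold in expectation and those that hold with certainty. All our guarantees are of the second kind.

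When every scenario has one terminal, our problem is the service-constrained tree problem of Marathe et al. [18]. They obtain a service factor $2+\epsilon$ at a cost factor $O(1/\epsilon)$, and a reduction from set cover rules out service factors below 2 at constant cost. To our knowledge, 2 was the best lower bound on the common factor. Golovin et al. [13] give a 3.39-approximation for the related demand-robust shortest-path problem. They bound a Steiner tree on well-separated terminals by the optimal first stage plus the recourse paths of those terminals. Our Lemma 4.2 extends this argument from single terminals to clusters.

Our reduction starts from a theorem of Guruswami and Lee [16]. The algorithm uses several established tools:

- selection in order of increasing radius [15, 19];
- counting of moats [1, 12];
- Bird's rule of charging each node for its parent edge [3];
- the round-or-cut use of the ellipsoid method [2, 9].

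## 3. The lower bound.

**3.1. Random trees and fixed trees.** The following example is the building block of the reduction.

**Example 3.1.** Fix a rational $\eta\in(0,1/2]$ and an integer $q\ge1$. Put $\kappa=\lceil q(1+\eta)/\eta\rceil$, and let $N>\kappa$. Besides the root, the graph $G_0$ has three kinds of vertices:

- a *hub* $h_j$ for each $j\in[N]$, joined to $r$ at cost 2;
- a *tip* $u_{ij}$ for each $i\in[q]$ and $j\in[N]$, joined to $h_j$ at cost $\eta$;
- a *terminal* $t_{iJ}$ for each $i\in[q]$ and each $J\subseteq[N]$ with $|J|=\kappa$, joined at cost 1 to every tip $u_{ij}$ with $j\notin J$.

Let $T_j$ be the tree consisting of the edge $rh_j$ and the $q$ edges $h_ju_{ij}$. It costs $2+q\eta$. If $j\notin J$, then $d(t_{iJ},T_j)=1$. In every case, $d(t_{iJ},T_j)\le d(t_{iJ},r)\le 4$.

For large $N$, a uniformly random $T_j$ is therefore at expected distance close to 1 from every terminal. A fixed tree does much worse, even if it may cost considerably more.

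**Lemma 3.1.** *If $T$ is a rooted tree in $G_0$ with $c(T)<q(1+\eta)$, then some terminal is at distance at least $2+2\eta$ from $T$.*

**Proof.** Suppose that $T$ contains a terminal with first index $i$. Its path to $r$ uses an edge of cost 1 and an edge of cost $\eta$, both incident to tips with first index $i$. These edges are different for different $i$. Hence there is an index $i$ for which $T$ contains no terminal $t_{iJ}$.

Every edge costs at least $\eta$, so $T$ has at most $\kappa$ vertices other than $r$. Choose $J$ of size $\kappa$ to contain every $j$ for which $T$ contains $h_j$ or a tip adjacent to $h_j$.

Since $2+2\eta\le3$, a vertex at distance less than $2+2\eta$ from $t_{iJ}$ is a terminal with first index $i$, a hub $h_j$ with $j\notin J$, or a tip adjacent to such a hub. None of these lies on $T$. □

**3.2. The reduction.** We use the following result.

**Theorem 3.1 (Guruswami and Lee [16]).** *Fix integers $Q,N\ge2$ and $\epsilon>0$. Given a $QN$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following cases:*

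(i) *The vertices can be colored with $N$ colors so that every color appears at least $Q-1$ times in every hyperedge.*

(ii) *Every set of at least $\epsilon n$ vertices contains a hyperedge.*

**Theorem 3.2.** *Fix $\alpha,\beta\ge1$ with $\beta<3$ and $\alpha(\beta-2)<\beta$. It is NP-hard to distinguish feasible instances of the budgeted stochastic Steiner tree problem from instances with no $(\alpha,\beta)$-feasible solution. This holds even if all scenarios have the same inflation factor and budget, and both the scenarios and the components of $G-r$ have size bounded in terms of $\alpha$ and $\beta$.*

**Proof.** The hypothesis says that $(\alpha-1)(\beta-2)<2$. A rational $\eta\le1/2$ slightly above $\max\{0,(\beta-2)/2\}$ therefore satisfies $\beta<2+2\eta$ and $\alpha\eta<1+\eta$. Choose $q$ so large that

$$\xi:=1-\frac{\alpha(2+q\eta)}{q(1+\eta)}>0 . \tag{2}$$

This fixes $\kappa$. Next choose $N>\kappa$ and $Q\ge2$ so large that

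$$\beta\Big(1+\frac{3\kappa}{N}+\frac3Q\Big)<2+2\eta . \tag{3}$$

Finally, let $\epsilon=\xi/\big(q\binom N\kappa\big)$.

Given a hypergraph as in Theorem 3.1, take one copy of $G_0$ for each of its $n$ vertices, and identify the roots. Create one scenario for each hyperedge $e$ and each terminal $t$ of $G_0$. This scenario consists of the $QN$ copies of $t$ indexed by the vertices of $e$. All scenarios are equally likely and have inflation factor 1. The budgets are

$$B_0=n(2+q\eta),\qquad B_k=QN\Big(1+\frac{3\kappa}{N}+\frac3Q\Big).$$

*Case* (i). In the copy of a vertex with color $j$, buy $T_j$. This costs $B_0$ in total. Consider the scenario given by $e$ and $t_{iJ}$. The number of vertices of $e$ with a color in $J$ is at most

$$QN-(N-\kappa)(Q-1)\le\kappa Q+N.$$

The terminals in their copies can be connected at cost at most 4 each, and all other terminals at cost 1 each. The total is at most $QN+3(\kappa Q+N)=B_k$, so the instance is feasible.

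*Case* (ii). Let $T$ be a rooted tree with $c(T)\le\alpha B_0$. Its restriction to each copy is a rooted tree. By (2), at least $\xi n$ of these restrictions cost less than $q(1+\eta)$. By Lemma 3.1, each of them leaves some terminal at distance at least $2+2\eta$.

One terminal $t$ of $G_0$ has this property in at least $\epsilon n$ copies, and the corresponding vertices contain a hyperedge $e$. The copies meet only at $r\in T$, so the terminals of the scenario $(e,t)$ must be connected within their own copies. This costs at least $QN(2+2\eta)$, which exceeds $\beta B_k$ by (3). □

These instances have bounded treewidth, and the optimal recourse for any given first stage is easy to compute. All of the hardness lies in choosing the first stage.

## 4. A matching algorithm.

We describe the algorithm in terms of a Steiner tree subroutine, so that one analysis covers both exact and approximate subroutines.

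**Definition 4.1.** Let $a,b\ge0$ be rational constants with $a+b\ge1$. An *$(a,b)$-subroutine* for $G$ takes a rooted tree $T$ and a set $S$. It returns an edge set connecting $S$ to $T$ of cost at most

$$a\cdot\mathrm{st}(S\mid T)+b\cdot\mathrm{mst}(S\mid T).$$

By comparing the output with the spanning tree solution, we may assume that its cost is also at most $\mathrm{mst}(S\mid T)$. We will obtain the common factor $3a+4b$.

*Rounding overview.* For each cluster of terminals, a variable compares two quantities: the cost of attaching the cluster to the unknown optimal tree, and the length of that tree near the cluster. We buy a well-separated family of clusters for which the comparison is favorable, and the optimal tree pays for them (§4.2). For the clusters left to the second stage the comparison is unfavorable, and the optimal recourse pays for them (§4.3). The ellipsoid method finds suitable values of the variables (§§4.4–4.5).

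**4.1. Clusters.** For $s\ge0$, the *$s$-components* of a set $S$ are the components of the graph on $S$ that joins pairs at distance at most $s$. The set is *$s$-connected* if it has only one. We repeatedly use the following description of Kruskal's algorithm.

**Proposition 4.1.** *In a complete graph with nonnegative lengths and a distinguished node, the cost of a minimum spanning tree is $\int_0^\infty n(s)\,ds$. Here $n(s)$ counts the components that avoid the distinguished node in the subgraph of edges of length at most $s$.*

**Proof.** The tree built by Kruskal's algorithm has exactly $n(s)$ edges longer than $s$. □

Let $\Lambda$ be the set of positive distances between vertices of $G$. A *cluster* is a pair $(C,L)$ in which $C$ is an $s$-component of some $S_k$ for some $s$, $L\in\Lambda$, and $C$ is $L$-connected. The sets $C$ arising from one scenario form a laminar family, so there are polynomially many clusters.

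For a cluster $(C,L)$ and a rooted tree $T$, define

$$
\begin{aligned}
D(C,L)&=\int_0^L\#\{s\text{-components of }C\}\,ds,\\
U_T(C,L)&=\int_0^L\#\{s\text{-components }M\text{ of }C:\ d(M,T)\le s/2\}\,ds,\\
X_T(C,L)&=\min\{\mathrm{st}(C\mid T),\,D(C,L)\}.
\end{aligned}
$$

By Proposition 4.1, $D(C,L)$ equals $L$ plus the cost of a minimum spanning tree on $C$. For a family $\mathcal A$ of clusters, $D(\mathcal A)$, $U_T(\mathcal A)$, and $X_T(\mathcal A)$ denote the sums over $\mathcal A$.

**Lemma 4.1.** *Fix $C$ and $T$. Over the clusters $(C,L)$, the ratio $X_T/D$ is nonincreasing in $L$, and the ratio $U_T/D$ is nondecreasing in $L$.*

**Proof.** The first claim holds because $D$ increases with $L$. For the second, if $d(C,T)>L/2$, then $U_T(C,L)=0$. Otherwise, increasing $L$ adds the same amount to $U_T$ and to $D$, and $U_T\le D$. □

**4.2. The first-stage tree.** Let $(C_1,R_1),\dots,(C_p,R_p)$ be clusters whose sets are disjoint and avoid $r$, and let $W=\{r\}\cup\bigcup_iC_i$. Suppose that

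$$d(C_i,W\setminus C_i)\ge R_i\quad\forall i. \tag{4}$$

Compute a minimum spanning tree on the nodes $\{r\},C_1,\dots,C_p$, using distances between sets as lengths, and root it at $\{r\}$. Let $L_i$ be the length of the parent edge of $C_i$. By (4), $L_i\ge R_i$. Thus $\mathcal A=\{(C_i,L_i):i\in[p]\}$ is a family of clusters.

**Lemma 4.2.** *For every rooted tree $T$:*

(i) $\mathrm{mst}(W\mid\{r\})\le D(\mathcal A)$;

(ii) $\mathrm{st}(W\mid\{r\})\le c(T)+X_T(\mathcal A)$;

(iii) $U_T(\mathcal A)\le2c(T)$.

**Proof.** For (i), take a minimum spanning tree on each $C_i$ together with its parent edge.

For (ii), start with $T$. For each $i$, add the cheaper of two options: an optimal connection of $C_i$ to $T$, or a minimum spanning tree on $C_i$ together with its parent edge. By induction on depth, every $C_i$ becomes connected to $r$.

For (iii), fix $s>0$, and let $\mathcal F_s$ consist of the $s$-components of those $C_i$ with $L_i>s$. We claim that the members of $\mathcal F_s$ lie in distinct $s$-components of $W$, none of which contains $r$.

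Let $M$ be an $s$-component of $W$. If $M$ meets some $C_i$ with $R_i>s$, then (4) shows that $M$ is a single $s$-component of $C_i$, and the claim holds for $M$. Otherwise, every $C_i$ meeting $M$ is $s$-connected, so $M$ is a union of nodes of our spanning tree. These nodes are linked by distances of at most $s$. By minimality of the tree, the tree path between any two of them has no edge longer than $s$. That path contains the parent edge of at least one of its ends. Hence $M$ cannot contain two sets $C_i$ with $L_i>s$, or one such set and $r$. This proves the claim.

Now view each edge $e$ of $G$ as a segment of length $c(e)$, extend $d$ to all points of these segments, and put $g(x)=d(x,W)$. Let $M$ be an $s$-component of $W$ with $r\notin M$ and $d(M,T)\le s/2$. The tree $T$ is connected and $d(r,M)>s$, so some point $x$ of $T$ has $d(x,M)=s/2$. Every vertex of $W\setminus M$ is farther than $s/2$ from $x$. Thus $g(x)=s/2$, and $x$ determines $M$. Together with the claim, this gives

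$$U_T(\mathcal A)\le\int_0^\infty\#\{x\in T:\ g(x)=s/2\}\,ds=2c(T).$$

The equality holds because $g$ is piecewise linear with slopes $\pm1$ on every edge. □

**4.3. Recourse trees for scenarios.** Fix a scenario $S=S_k$ and a set $W\ni r$. Call an $s$-component of $S$ *active* if its distance from $W$ exceeds $s$. As $s$ grows, a terminal whose component has become inactive stays in an inactive component.

For $t\in S\setminus W$, let $s(t)\in\Lambda$ be the first value at which the component of $t$ is inactive. Let $P(t)$ be the component of $t$ for values of $s$ just below $s(t)$. All members of $P(t)$ give the same value and the same set. We thus obtain a family of clusters $\mathcal B=\{(P_j,s_j)\}$ whose sets partition $S\setminus W$, with

$$d(P_j,W)\ge s_j\quad\forall j. \tag{5}$$

The active $s$-components of $S$ are exactly the $s$-components of those $P_j$ with $s_j>s$. By Proposition 4.1,

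$$\mathrm{mst}(S\mid W)=D(\mathcal B). \tag{6}$$

The second inequality below is the source of the factor 3. It cannot simply be proved cluster by cluster, because the optimal recourse may serve many clusters with the same edges. The proof shows that when this happens, those edges also make it cheaper to connect $S$ to $W$.

**Lemma 4.3.** *For every rooted tree $T$:*

(i) $D(\mathcal B)\le2\,\mathrm{st}(S\mid T)+U_T(\mathcal B)$;

(ii) $\mathrm{st}(S\mid W)+X_T(\mathcal B)\le3\,\mathrm{st}(S\mid T)+U_T(\mathcal B)$.

**Proof.** Let $H$ be an optimal edge set connecting $S$ to $T$. It is a forest, each tree of which contains exactly one vertex of $T$. Split $H$ at the vertices of $S\cup T$ into edge-disjoint *full components*. These are subtrees whose leaves lie in $S\cup T$ and whose other vertices do not.

Call a full component $K$ *anchored* if it has a leaf on $T$, and let $Z(K)\subseteq S$ be its set of leaves outside $T$. Call $K$ *local* if it is anchored and $Z(K)$ lies within a single $P_j$. We say that a terminal is *marked* if it belongs to $Z(K)$ for a local $K$.

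List $Z(K)$ in depth-first order, starting the search at the leaf on $T$ when there is one. Call consecutive pairs in this list the *links* of $K$, and let $\ell(K)$ be the sum of their distances. Then $\ell(K)\le2c(K)$. If $K$ is anchored and its list begins with $v_K$ and ends with $w_K$, then moreover

$$\ell(K)+d(v_K,T)+d(w_K,T)\le2c(K). \tag{7}$$

If $K$ is anchored and nonlocal and $Z(K)\cap W=\varnothing$, we choose the order so that $v_K$ and $w_K$ lie in different sets $P_j$. To see that this is possible, descend from the leaf on $T$ to the first vertex with at least two children. Some two leaves below different children lie in different sets $P_j$, since otherwise $K$ would be local. Visit one of these leaves first and the other last.

*Proof of* (i). The difference $D(\mathcal B)-U_T(\mathcal B)$ is at most the integral of the number of $s$-components $M$ of $S$ with $2d(M,T)>s$. By Proposition 4.1, this integral is the cost of a minimum spanning tree on $S$ and an extra node joined to each $t$ at length $2d(t,T)$.

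We obtain a connected spanning subgraph by taking all links, joining the terminals on $T$ to the extra node at no cost, and joining the cheaper of $v_K,w_K$ to the extra node for each anchored $K$. By (7), this costs at most $2c(H)$.

*Proof of* (ii). Call an active $s$-component $M$ *near* if $d(M,T)\le s/2$. Call it *far* if $d(M,T)>s$ and it contains no marked terminal. Let $\mathrm{near}(s)$ and $\mathrm{far}(s)$ count these components. By definition,

$$U_T(\mathcal B)=\int_0^\infty\mathrm{near}(s)\,ds. \tag{8}$$

We next show that

$$X_T(\mathcal B)\le\sum_{K\text{ local}}c(K)+\int_0^\infty\mathrm{far}(s)\,ds. \tag{9}$$

Fix $j$. If $P_j$ has no marked terminal and $d(P_j,T)\ge s_j$, then all its $s$-components are far for $s<s_j$. It then contributes $D(P_j,s_j)\ge X_T(P_j,s_j)$ to the integral.

Otherwise, join each $t\in P_j$ to an extra node, at length 0 if $t$ is marked and at length $d(t,T)$ if not. For $s\ge s_j$, all of $P_j$ is connected to this node by edges of length at most $s$. So the contribution of $P_j$ to the integral is the cost of a minimum spanning tree in this graph. That tree, together with the local components whose terminals lie in $P_j$, connects $P_j$ to $T$. Summing over $j$ proves (9).

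Now define a multigraph $\Gamma_s$. Its nodes are the active $s$-components and one further node $\omega$, which represents $W$ and all inactive components. Its edges are the links of the nonlocal full components. Call the connected components of $\Gamma_s$ *pieces*, and let $\pi(s)$ count the pieces that avoid $\omega$. If we buy all nonlocal components, their links can be given length zero. Proposition 4.1 then gives

$$\mathrm{st}(S\mid W)\le\sum_{K\text{ nonlocal}}c(K)+\int_0^\infty\pi(s)\,ds. \tag{10}$$

By (8)–(10), it remains to prove that

$$\int_0^\infty\big(\pi(s)+\mathrm{far}(s)-\mathrm{near}(s)\big)\,ds\le2c(H). \tag{11}$$

We fix $s$ and charge the integrand piece by piece. An edge of $\Gamma_s$ that is not a loop is a link longer than $s$. A piece with $\nu$ nodes therefore contains at least $\nu-1$ such links, and we charge one unit to each. This pays for the piece containing $\omega$, which has at most $\nu-1$ far nodes.

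For any other piece, the amount still unpaid is at most

$$2-\#\{\text{its nodes that are not far}\}-\#\{\text{its near nodes}\}. \tag{12}$$

If the piece has a near node, (12) is at most zero. Otherwise, none of its terminals lies on $T$. Follow the path in $H$ from one of these terminals toward $T$. The unanchored components on this path are nonlocal, so their terminals all belong to the piece. Hence the piece contains a terminal of $Z(K)$ for some anchored $K$.

*Case* (a): *$K$ is local.* The node containing that terminal is neither far nor near, so (12) is at most 1. Charge one unit to $K$.

*Case* (b): *$K$ is nonlocal.* All of $Z(K)$ lies in the piece, and so avoids $W$. By our choice of order, $v_K$ and $w_K$ lie in different sets $P_j$, and thus in different nodes. Therefore (12) is at most

$$\mathbf 1[d(v_K,T)>s]+\mathbf 1[d(w_K,T)>s].$$

Charge this amount to $K$. No other piece charges $K$ at this value of $s$.

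We now integrate the charges over $s$. An unanchored $K$ receives at most $\ell(K)\le2c(K)$ through its links. An anchored nonlocal $K$ receives at most the left side of (7).

For a local $K$, the charge at $s$ is at most the number of $s$-components of $S$ that meet $Z(K)$ and are farther than $s/2$ from $T$. This number is at most

$$\#\{\text{links of }K\text{ longer than }s\}+\mathbf 1\big[\min\{d(v_K,T),d(w_K,T)\}>s/2\big].$$

Its integral is $\ell(K)+2\min\{d(v_K,T),d(w_K,T)\}$, which is at most $2c(K)$ by (7). Every full component thus receives at most twice its cost, and (11) follows. □

**4.4. Rounding and separation.** Put $\gamma=3a+4b$, and fix a rational $\beta\in(2,\gamma]$. Define

$$\tau=\frac{\gamma-\beta}{\beta-2},\qquad\lambda=a+2b+\tau,\qquad\alpha=\frac{(\gamma-2)\beta}{\beta-2}.$$

These parameters satisfy $\tau\ge0$ and

$$\alpha=a+2\lambda=\gamma+2\tau=(1+\tau)\beta. \tag{13}$$

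Our linear program has variables $y_0,\dots,y_m$ and a variable $z(C,L)$ for each cluster. A rooted tree $T$ is represented by the point

$$y_0^T=c(T),\qquad y_k^T=\mathrm{st}(S_k\mid T),\qquad z^T=\frac{aX_T+bD-\lambda U_T}{D}.$$

By Lemma 4.1, this point satisfies

$$z(C,L')\le z(C,L)\quad\text{for all clusters }(C,L),(C,L')\text{ with }L\le L'. \tag{14}$$

Given any point $(y,z)$ satisfying (14), we round it as follows.

1. Start with $W=\{r\}$. Scan the clusters $(C,R)$ with $z(C,R)\le0$ in nondecreasing order of $R$. Add $C$ to $W$ whenever $d(C,W)\ge R$.
2. Use the subroutine to connect $W$ to $r$, and extract a rooted tree $T_0\supseteq W$ from its output.
3. For each $k$, use the subroutine to find an edge set $E_k$ connecting $S_k$ to $T_0$.

The clusters selected in Step 1 satisfy (4), because later selections have radii at least as large. Let $\mathcal A$ be the resulting family from §4.2. Let $\mathcal B_k$ be the family from §4.3 for $S_k$ and the final set $W$. For any family $\mathcal F$ of clusters, write

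$$\Phi_z(\mathcal F)=\sum_{(C,L)\in\mathcal F}D(C,L)\,z(C,L).$$

**Proposition 4.2.** *We have $\Phi_z(\mathcal A)\le0$, and $\Phi_z(\mathcal B_k)\ge0$ for every $k$.*

**Proof.** By (14), $z(C_i,L_i)\le z(C_i,R_i)\le0$ for each selected cluster. For the second claim, every cluster $(C,R)$ with $z(C,R)\le0$ has $d(C,W)<R$ at the end of Step 1, whether or not it was selected. By (5), every cluster in $\mathcal B_k$ therefore has a positive $z$-value. □

We now regard the outputs $T_0,E_k,\mathcal A,\mathcal B_k$ as constants and form two kinds of linear inequalities in new variables $(y',z')$:

$$c(T_0)-\Phi_{z'}(\mathcal A)\le\alpha y_0', \tag{15}$$

$$(1+\tau)\,c(E_k)+\Phi_{z'}(\mathcal B_k)\le\alpha y_k'\qquad\forall k. \tag{16}$$

**Lemma 4.4.** *The point $(y^T,z^T)$ satisfies* (15) *and* (16) *for every rooted tree $T$.*

**Proof.** By Definition 4.1 and Lemma 4.2,

$$
\begin{aligned}
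c(T_0)&\le a\,c(T)+aX_T(\mathcal A)+bD(\mathcal A)\\
&=a\,c(T)+\lambda U_T(\mathcal A)+\Phi_{z^T}(\mathcal A)\\
&\le(a+2\lambda)\,c(T)+\Phi_{z^T}(\mathcal A).
\end{aligned}
$$

By (13), this is (15).

For (16), write $F=\mathrm{st}(S_k\mid T)$, and let $D,U,X$ denote the sums over $\mathcal B_k$. Since $W\subseteq T_0$, equation (6) gives both $c(E_k)\le D$ and $c(E_k)\le a\,\mathrm{st}(S_k\mid W)+bD$. By Lemma 4.3,

$$c(E_k)\le2F+U \tag{17}$$

and

$$
\begin{aligned}
c(E_k)+\Phi_{z^T}(\mathcal B_k)&\le a\big(\mathrm{st}(S_k\mid W)+X\big)+2bD-\lambda U\\
&\le a(3F+U)+2b(2F+U)-\lambda U\\
&=\gamma F-\tau U.
\end{aligned}
$$

Adding $\tau$ times (17) and using (13) proves (16). □

**4.5. The final solution.** Call the rounding of $(y,z)$ *successful* if $c(T_0)\le\alpha y_0$ and $c(E_k)\le\beta y_k$ for every $k$. By Proposition 4.2 and (13), an unsuccessful rounding produces an inequality (15) or (16) that $(y,z)$ violates.

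**Theorem 4.1.** *Suppose that an $(a,b)$-subroutine for $G$ is available. Let $\gamma=3a+4b$, let $\beta\in(2,\gamma]$ be rational, and let $\mathcal Y\subseteq\mathbb R^{m+1}$ be an explicitly given rational polyhedron. In polynomial time, with calls to the subroutine, we can do one of the following:*

(i) *conclude correctly that no rooted tree $T$ has $y^T\in\mathcal Y$;*

(ii) *find $y\in\mathcal Y$ and a solution $T_0,E_1,\dots,E_m$ with*

$$c(T_0)\le\frac{(\gamma-2)\beta}{\beta-2}\,y_0,\qquad c(E_k)\le\beta y_k\quad\forall k.$$

**Proof.** Let $\mathcal P$ be the polyhedron defined by $y\in\mathcal Y$, by (14), and by all inequalities (15)–(16) that the rounding can produce. There are finitely many such inequalities, each of polynomial encoding length. By Lemmas 4.1 and 4.4, $\mathcal P$ contains $(y^T,z^T)$ whenever $y^T\in\mathcal Y$.

Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it or establishes that it is empty, in oracle-polynomial time [14, Theorem 6.4.1]. At each queried point, we first check $y\in\mathcal Y$ and (14), and return a violated constraint if there is one. Otherwise we round the point. If the rounding is successful, we stop with outcome (ii). If not, we return the violated inequality (15) or (16).

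If the method outputs a point of $\mathcal P$, the rounding of that point must be successful. If it finds $\mathcal P$ empty, outcome (i) holds. □

The same argument determines the loss incurred in replacing a random first stage by a fixed one.

**Corollary 4.1.** *For every distribution over rooted trees $T$ and every rational $\beta\in(2,3]$, there is a rooted tree $T_0$ with*

$$c(T_0)\le\frac\beta{\beta-2}\,\mathbf E[c(T)],\qquad\mathrm{st}(S\mid T_0)\le\beta\,\mathbf E[\mathrm{st}(S\mid T)]\quad\forall S\subseteq V.$$

*For $\beta<3$, the factor $\beta/(\beta-2)$ cannot be reduced.*

**Proof.** Take every subset of $V$ as a scenario and use an exact subroutine, since running time is irrelevant here. The point $\mathbf E[(y^T,z^T)]$ satisfies (14) and all inequalities (15)–(16), so its rounding is successful.

For the last claim, let $\alpha<\beta/(\beta-2)$ and choose the parameters of Example 3.1 as in (2)–(3). A uniformly random $T_j$ is at expected distance at most $1+3\kappa/N$ from each terminal. By Lemma 3.1, every rooted tree of cost at most $\alpha(2+q\eta)$ leaves some terminal at more than $\beta$ times this distance. □

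## 5. Risk-bounded network design.

**5.1. Steiner tree.** We now specialize Theorem 4.1 to budgets.

**Theorem 5.1.** *The budgeted stochastic Steiner tree problem has the following algorithms, for rational $\beta$.*

(i) *On graphs of any fixed treewidth, or on any graph given an exact Steiner tree oracle, there is a $\big(\beta/(\beta-2),\beta\big)$-algorithm for each $\beta\in(2,3]$. In particular, there is a $(3,3)$-algorithm.*

(ii) *On planar graphs, there is a $(3+\epsilon,3+\epsilon)$-algorithm for each fixed $\epsilon>0$.*

(iii) *On general graphs, there is a $\big(1.768\,\beta/(\beta-2),\beta\big)$-algorithm for each $\beta\in(2,3.768]$. In particular, there is a $(3.768,3.768)$-algorithm.*

*On feasible instances, the expected cost of the returned solution can also be kept within the first-stage factor of the least expected cost of a $(1,1)$-feasible solution.*

**Proof.** Apply Theorem 4.1 with

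$$\mathcal Y=\{y\ge0:\ y_0\le B_0,\ \ \sigma_ky_k\le B_k\ \ \forall k\}.$$

A call to the subroutine is a Steiner tree problem in a graph obtained by contracting a subtree. Contraction preserves planarity and does not increase treewidth. The exact algorithm for bounded treewidth [4] gives $(a,b)=(1,0)$, which proves (i). The planar approximation scheme [6] gives $(a,b)=(1+\epsilon/3,0)$ for rational $\epsilon$, which proves (ii).

For (iii), we use the algorithm of Robins and Zelikovsky [20]; see also [17, Lemma 10]. For each fixed $h$, it runs in polynomial time and returns a Steiner tree of cost at most

$$\mathrm{opt}_h+\mathrm{loss}\cdot\ln\Big(1+\frac{\mathrm{mst}-\mathrm{opt}_h}{\mathrm{loss}}\Big).$$

Here $\mathrm{mst}$ is the cost of a minimum spanning tree on the terminals, and $\mathrm{opt}_h\le\mathrm{mst}$ is the optimal cost of an $h$-restricted Steiner tree. The loss of that tree satisfies $0\le\mathrm{loss}\le\mathrm{opt}_h/2$, and the second term is read as zero when the loss is zero. Since $\ln x\le\ln\frac53+\frac35x-1$, the cost is at most

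$$\tfrac25\,\mathrm{opt}_h+\big(\ln\tfrac53-\tfrac25\big)\,\mathrm{loss}+\tfrac35\,\mathrm{mst}\le0.4555\,\mathrm{opt}_h+0.6\,\mathrm{mst}.$$

The value $\mathrm{opt}_h$ is at most $1+1/\lfloor\log_2h\rfloor$ times the Steiner optimum [5]. For a large constant $h$ we thus have a $(0.456,\,0.6)$-subroutine, and $\gamma=3.768$.

For the last assertion, add the constraint $y_0+\sum_kp_k\sigma_ky_k\le Z$ to $\mathcal Y$. The expected cost of every solution is a multiple of $1/\Delta$ for some integer $\Delta$ of polynomial length. Binary search over these multiples finds a value $Z$ with outcome (ii) of Theorem 4.1 such that either $Z=0$ or $Z-1/\Delta$ has outcome (i). This $Z$ is at most the least expected cost of a $(1,1)$-feasible solution. Since $\alpha\ge\beta$, the returned solution has expected cost at most $\alpha Z$. □

A $\rho$-approximation for Steiner tree is a $(\rho,0)$-subroutine, and so gives the common factor $3\rho$. Hence any proof that the common factor $3\rho$ is NP-hard would also rule out a $\rho$-approximation for ordinary Steiner tree, unless P = NP. For comparison, the lower bound of Chlebík and Chlebíková [10] for that problem is $96/95$.

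**5.2. Network design.** In the budgeted network design problem of [15, §5.2], an edge also incurs a routing cost for each unit of flow. The multiplier is $\delta_0$ on first-stage edges and $\delta_k$ on recourse edges, and all routing costs count against the scenario budget. The first stage is connected and contains the root, and each terminal uses recourse edges before first-stage edges.

**Corollary 5.1.** *Unless P = NP, the budgeted stochastic network design problem has no $(\alpha,\beta)$-algorithm for constants $\alpha,\beta\ge1$ with $\beta<3$ and $\alpha(\beta-2)<\beta$. This holds even when $\delta_0=\delta_k=1$ for all $k$.*

**Proof.** Take the instances of Theorem 3.2, and set all building multipliers to a large constant $\sigma$. Use the budgets $\sigma B_0$ and $\sigma B_k+4QN$.

In Case (i), each terminal either takes one recourse edge to $T_j$ or follows recourse edges all the way to $r$. Its route has length $3+\eta\le4$, so the budgets are met.

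In Case (ii), a first stage within a factor $\alpha$ of its budget leaves some scenario with building cost at least $\sigma QN(2+2\eta)$. By (3), this exceeds $\beta(\sigma B_k+4QN)$ for large $\sigma$. □

Thus, unless P = NP, neither the factor 20 nor the factor 72.435 in [15] can be lowered below 3. In the trade-off of [15, Corollary 5.1], a second-stage factor $2+\epsilon$ with $0<\epsilon<1$ requires a first-stage factor of at least $1+2/\epsilon$.

## 6. Future work.

On general graphs, the best common factor lies between 3 and 3.768, assuming P ≠ NP. Any Steiner tree algorithm with a smaller value of $3a+4b$ would lower the upper bound, and iterative randomized rounding [8] is a natural candidate. Example 3.1 gives no information for $\beta\ge3$, and we do not know the optimal trade-off in that range. It would also be interesting to determine the exact factors when routing costs are present, or when the first stage may be disconnected.

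## References

[1] Agrawal, A., P. Klein, R. Ravi. 1995. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* **24**(3) 440–456.

[2] An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* **46**(1) 272–306.

[3] Bird, C. G. 1976. On cost allocation for a spanning tree: A game theoretic approach. *Networks* **6**(4) 335–350.

[4] Bodlaender, H. L., M. Cygan, S. Kratsch, J. Nederlof. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inform. Comput.* **243** 86–111.

[5] Borchers, A., D.-Z. Du. 1997. The $k$-Steiner ratio in graphs. *SIAM J. Comput.* **26**(3) 857–869.

[6] Borradaile, G., P. Klein, C. Mathieu. 2009. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. *ACM Trans. Algorithms* **5**(3).

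[7] Byrka, J., A. Srinivasan. 2017. Approximation algorithms for stochastic and risk-averse optimization. arXiv:1712.06996.

[8] Byrka, J., F. Grandoni, T. Rothvoß, L. Sanità. 2013. Steiner tree approximation via iterative randomized rounding. *J. ACM* **60**(1).

[9] Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. 11th ACM-SIAM Sympos. Discrete Algorithms*, 106–115.

[10] Chlebík, M., J. Chlebíková. 2008. The Steiner tree problem on graphs: Inapproximability results. *Theoret. Comput. Sci.* **406**(3) 207–214.

[11] Dhamdhere, K., V. Goyal, R. Ravi, M. Singh. 2005. How to pay, come what may: Approximation algorithms for demand-robust covering problems. *Proc. 46th IEEE Sympos. Foundations Comput. Sci.*

[12] Goemans, M. X., D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24**(2) 296–317.

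[13] Golovin, D., V. Goyal, V. Polishchuk, R. Ravi, M. Sysikaski. 2015. Improved approximations for two-stage min-cut and shortest path problems under uncertainty. *Math. Programming* **149** 167–194. See also V. Polishchuk, M. Sysikaski, arXiv:1010.2885.

[14] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[15] Gupta, A., R. Ravi, A. Sinha. 2007. LP rounding approximation algorithms for stochastic network design. *Math. Oper. Res.* **32**(2) 345–364.

[16] Guruswami, V., E. Lee. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* **38**(3) 547–599. Also ECCC TR14-043.

[17] Könemann, J., D. Pritchard, K. Tan. 2007. A partition-based relaxation for Steiner trees. arXiv:0712.3568.

[18] Marathe, M. V., R. Ravi, R. Sundaram. 1996. Service-constrained network design problems. *Nordic J. Comput.* **3**(4) 367–387.

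[19] Ravi, R., F. S. Salman. 1999. Approximation algorithms for the traveling purchaser problem and its variants in network design. *Proc. 7th European Sympos. Algorithms*, 29–40.

[20] Robins, G., A. Zelikovsky. 2005. Tighter bounds for graph Steiner tree approximation. *SIAM J. Discrete Math.* **19**(1) 122–134.
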